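# Characterizing When $\mathcal R_t<1$ Eradicates Networked Epidemics Under Time-Varying Vaccination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when keeping the effective reproduction number $\mathcal R_t$ uniformly below one guarantees eradication in the infection subsystem of the networked $SIRS-V_o$ model, for arbitrary time-varying susceptibility. On a strongly connected network with $\mathcal R_0>1$, the guarantee holds if and only if the transmission matrix is diagonally symmetrizable, has no negative eigenvalue, and falls into one of three cases: equal recovery rates, rank one, or two classes of nodes with a common recovery rate and proportional rows in each. On every other network, an arbitrarily small periodic change to a positive media campaign tuned to the herd immunity threshold creates an endemic solution of the full model with $\mathcal R_t<1$ at all times. For symmetrizable networks, we bound the excess growth by the speed at which susceptibility changes, with optimal constants independent of network size. For directed networks, no size-independent safety margin exists.

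## I. Introduction

The reproduction number has long been the standard target of epidemic control [1]. With constant susceptibility, it decides whether an infection can invade. Vaccination levels, however, change with opinions and with the loss of immunity. It is then common to recompute the number at each instant and to keep the result, $\mathcal R_t$, below one.

Leung, Li, She, and Paré [2] introduced a networked $SIRS-V_o$ model in which media shape opinions and opinions drive vaccination. Assuming symmetric transmission, they derive a target vaccination criterion by showing that $\mathcal R_t<1$ for all large $t$ and inferring stability. Their uniform target can also be justified by comparison with a constant system. The inference itself is needed once coverage may move between nodes, as it would under the attacks on opinions that they propose for future study. This paper determines exactly when that inference is valid.

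Stability at each instant is known to be insufficient for general time-varying systems, including switched SIS models [3], [4]. It suffices when the whole system matrix is symmetric at each time, or varies slowly enough relative to constants of the system [5]. Uneven vaccination destroys that symmetry. For positive switched systems, stability of all convex combinations suffices in dimension two [6] but not in dimension three [7]. Calvez, Gabriel, and Gaubert [8] detect such failures through the second variation of the Floquet exponent, a method that we adopt. Corrections for slow variation are studied in [9], and as a geometric phase in [10].

Other work concerns the reproduction number itself. It is convex in the coverage when transmission is diagonally symmetrizable with nonnegative spectrum [11]–[13], a question also studied in [14]. Its use as a statistic for heterogeneous populations is examined in [15]. To our knowledge, no earlier result characterizes the networks on which $\mathcal R_t<1$ guarantees eradication.

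For strongly connected networks with $\mathcal R_0>1$, our contributions are:

1. we give an explicit necessary and sufficient condition for $\sup_t\mathcal R_t<1$ to imply eradication under every susceptibility schedule (Theorem 1);
2. we show that $\mathcal R_t=1$ is a threshold in both directions, under every schedule, only for rank-one transmission (Corollary 1);
3. when the condition fails, we construct media signals that sustain the disease with $\mathcal R_t<1$, arbitrarily close to any positive constant signal tuned to the threshold (Theorem 2); and
4. we prove size-independent growth bounds with optimal constants for symmetrizable networks, and rule out a size-independent margin for directed networks (Theorems 3 and 4, Proposition 1).

The main step is a rigidity result: with self-loops, the geometric phase vanishes everywhere only on three explicit families of networks.

Section II recalls the model and states the problems. Section III contains the results and proofs. Section IV gives worked examples, and Section V concludes.

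### Notation

Let $[n]=\{1,\dots,n\}$, and let $0_n$, $1_n$, and $e_i$ be the zero, all-ones, and unit vectors. We write $a\gg b$ if $a_i>b_i$ for all $i$. The product $a\circ b$ and the quotient $a/b$ are entrywise. A tilde marks a diagonal matrix, for example $\widetilde S=\mathrm{diag}(s)$. The spectral radius is $\rho$, and $L[A]=\mathrm{diag}(A1_n)-A$. The time average of a periodic function $f$ is $\mathrm{av}\,f$.

## II. Model and Problem Formulation

The $SIRS-V_o$ model of [2], with a continuous media signal $m(t)\ge0_n$, is

$$
\begin{aligned}
\dot o&=A(x-o)-2L[A]o+\widetilde M(1_n-o),\\
\dot s&=\widetilde Dv-\widetilde S\,(Bx+H(o)v)+\widetilde Wr,\\
\dot x&=\widetilde SBx-\widetilde Gx,\\
\dot r&=\widetilde Gx-\widetilde Wr-\widetilde RH(o)v,\\
\dot v&=(\widetilde S+\widetilde R)H(o)v-\widetilde Dv.
\end{aligned}\tag{1}
$$

The entries $s_i,x_i,r_i,v_i\ge0$ are the susceptible, infected, recovered, and vaccinated fractions at node $i$, and they sum to one. The opinion $o_i\in[0,1]$ is the perceived prevalence. The matrices $A$, $B=[\beta_{ij}]$, and $H(o)=\widetilde O\Delta H+H_{\min}$ describe opinion exchange, transmission, and imitation. The matrices $\widetilde G,\widetilde W,\widetilde D$ hold the recovery rates $\gamma_i$ and the waning rates $\omega_i,\delta_i$. Define

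$$
\mathcal R(s)=\rho(\widetilde G^{-1}\widetilde SB),\qquad \mathcal R_0=\mathcal R(1_n),\qquad \mathcal R_t=\mathcal R(s(t)).
$$

A *schedule* is a continuous function $s:[0,\infty)\to[0,1]^n$. It drives the infection subsystem

$$
\dot x=(\widetilde S(t)B-\widetilde G)x,\qquad x(0)\ge0_n.\tag{2}
$$

Every solution of (1) solves (2) with its own schedule, however the opinions are manipulated.

**Definition 1 (Reliable Network).** The network $(B,\widetilde G)$ is *reliable* if all solutions of (2) tend to $0_n$ for every schedule with $\sup_t\mathcal R_t<1$.

We address three problems:

1. Characterize the reliable networks.
2. Decide whether the media actuator in (1) can exploit an unreliable network.
3. Find how far below one $\mathcal R_t$ must be kept when the schedule has bounded speed.

They are treated in Sections III-C, III-D, and III-E, respectively.

## III. Main Results

We work under the following assumptions.

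**Assumption 1.** There are $n\ge2$ nodes. The matrices $A,B,H_{\min},\Delta H$ are nonnegative and irreducible, and all $\gamma_i,\omega_i,\delta_i$ are positive.

**Assumption 2.** $\mathcal R_0>1$.

**Definition 2 (Reciprocal and Assortative).** The matrix $B$ is *reciprocal* if $C=\widetilde NB$ is symmetric for some positive diagonal $\widetilde N$. A reciprocal $B$ is *assortative* if it has no negative eigenvalue, or equivalently, if $C$ is positive semidefinite.

**Definition 3 (Aligned Network).** The network is *aligned* if at least one of the following holds:

- (a) all $\gamma_i$ are equal;
- (b) $B$ has rank one;
- (c) the $\gamma_i$ take exactly two values, and nodes with the same $\gamma_i$ have proportional rows in $B$.

### A. Oscillations at the Herd Immunity Threshold

For a continuous $P$-periodic $s\gg0_n$, the period map of (2) is a positive matrix. Let $\Lambda[s]$ be the logarithm of its spectral radius, divided by $P$. This is the exponential growth rate of every nonzero solution of (2). For fixed $P$, it is continuous and nondecreasing in $s$.

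For $z\gg0_n$, define

$$
\sigma_i(z)=\frac{\gamma_iz_i}{(Bz)_i},\qquad Q_{ij}(z)=\frac{\beta_{ij}z_j}{(Bz)_i}.
$$

By the Perron–Frobenius theorem, the vectors $\sigma(z)$ are exactly the $s\gg0_n$ with $\mathcal R(s)=1$. The matrix $Q$ is stochastic and irreducible. Let $\pi(z)$ be its stationary distribution, and set

$$
\tau_i=\frac1{\gamma_i},\quad \bar\tau=\pi^\top\tau,\quad p=\frac{\tau\circ\pi}{\bar\tau},\quad \Gamma=\widetilde G(I-Q),
$$

$$
\langle a,b\rangle=\sum_i\pi_ia_ib_i,\qquad E(g,h)=\langle(I-Q)\Gamma g,\,Qh\rangle .
$$

The matrix $\Gamma$ is the Laplacian of a strongly connected graph. Its kernel is spanned by $1_n$, its range is $p^\perp$, and its other $n-1$ eigenvalues have positive real parts.

The first lemma gives the growth caused by small oscillations that keep $\mathcal R_t$ exactly equal to one.

**Lemma 1.** *Fix $z\gg0_n$ and a smooth periodic $u(t)\in\mathbb R^n$. Let $s_\epsilon=\sigma(z\circ(1_n+\epsilon u))$. Then $\Lambda[s_\epsilon]=\epsilon^2\Lambda_2+O(\epsilon^3)$, where*

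$$
\bar\tau\Lambda_2=\mathrm{av}\,\langle(I-Q)u,\,Qw\rangle\tag{3}
$$

*and $w$ is any periodic solution of $\dot w=-\Gamma w-\dot u$. If $u=a\cos\Omega t$, then*

$$
\bar\tau\Lambda_2\to-\tfrac12\langle(I-Q)a,\,Qa\rangle\quad\text{as }\Omega\to\infty.\tag{4}
$$

*If $u=\Gamma(g\cos\Omega t+h\sin\Omega t)$, then*

$$
\bar\tau\Lambda_2=\tfrac\Omega2\big(E(h,g)-E(g,h)\big)+O(\Omega^2)\quad\text{as }\Omega\to0.\tag{5}
$$

*Proof.* With $x=z\circ y$, system (2) becomes $\tau\circ\dot y=\phi\circ Qy-y$, where

$$
\phi=\frac{1_n+\epsilon u}{1_n+\epsilon Qu}=1_n+\epsilon(I-Q)u+O(\epsilon^2).
$$

Write its positive Floquet solution as $y=e^{\Lambda t}(1_n+\epsilon u+w_\epsilon)$, with $w_\epsilon$ periodic. The Perron eigenvalue of the period map is simple. Hence, after normalization, $\Lambda$ and $w_\epsilon$ are smooth in $\epsilon$ and vanish at $\epsilon=0$. Since $\phi\circ Q(1_n+\epsilon u)=1_n+\epsilon u$,

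$$
\tau\circ\big(\Lambda(1_n+\epsilon u+w_\epsilon)+\epsilon\dot u+\dot w_\epsilon\big)=\phi\circ Qw_\epsilon-w_\epsilon .\tag{6}
$$

Multiplying by $\pi^\top$ and averaging in time gives

$$
\Lambda\,(\bar\tau+O(\epsilon))=\mathrm{av}\,\langle\phi-1_n,\,Qw_\epsilon\rangle .
$$

Thus $\Lambda=O(\epsilon^2)$. The first-order terms of (6) then show that $w=\partial_\epsilon w_\epsilon|_{\epsilon=0}$ solves $\dot w=-\Gamma w-\dot u$, and (3) follows. Two periodic solutions differ by a multiple of $1_n$, which does not affect (3).

For $u=\mathrm{Re}(\hat ue^{\mathrm i\Omega t})$, we may take

$$
w=-\mathrm{Re}\big(\mathrm i\Omega(\mathrm i\Omega I+\Gamma)^{-1}\hat ue^{\mathrm i\Omega t}\big).
$$

As $\Omega\to\infty$, we have $w+u\to0_n$, which gives (4). As $\Omega\to0$, we have $(\mathrm i\Omega I+\Gamma)^{-1}\Gamma=I-1_np^\top+O(\Omega)$. In the second case, therefore, $w=\Omega(g\sin\Omega t-h\cos\Omega t)+O(\Omega^2)$ up to multiples of $1_n$, which gives (5). ∎

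The leading term of (5) changes sign when the oscillation is reversed. It is the geometric phase, and one of the two directions produces growth unless $E$ is symmetric. To interpret this symmetry, we view $p$ as a function of $\xi=\log z$.

**Lemma 2.** *At any $z\gg0_n$, the form $E$ is symmetric if and only if the Jacobian $J=\partial p/\partial\xi$ is symmetric.*

*Proof.* Let $a=\Gamma g$ and $b=\Gamma h$, and let a prime denote the derivative in $\xi$ along $a$. Then $Q'_{ij}=Q_{ij}(a_j-(Qa)_i)$ and $\pi'^\top(I-Q)=\pi^\top Q'$. Since $p^\top b=0$ and $\tau\circ b=(I-Q)h$,

$$
\bar\tau\,b^\top Ja=\pi'^\top(I-Q)h=\langle a,h\rangle-\langle Qa,Qh\rangle=E(g,h)+\langle a,\tau\circ b\rangle .
$$

The last term is symmetric in $a$ and $b$. So $E$ is symmetric exactly when $J$ is symmetric on $p^\perp$. Finally, $J1_n=0_n$ because $p$ is invariant under scaling of $z$, and $1_n^\top J=0$ because $1_n^\top p=1$. ∎

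### B. Networks Without a Geometric Phase

**Definition 4 (Flat Network).** The network is *flat* if $p=\nabla\Phi(\xi)$ for some function $\Phi$ on $\mathbb R^n$, normalized by $\Phi(0_n)=0$.

Since $p$ is a probability vector, $\Phi$ is nondecreasing and $\Phi(\xi+t1_n)=\Phi(\xi)+t$. The next three lemmas classify the flat networks with positive diagonal.

**Lemma 3.** *Suppose that the network is flat and all $\beta_{ii}>0$. Then:*

- (i) *there is a constant $c$ with $\max_i\xi_i-c\le\Phi(\xi)\le\max_i\xi_i$ for all $\xi$;*
- (ii) *$\beta_{ij}>0$ if and only if $\beta_{ji}>0$;*
- (iii) *every strongly connected induced subnetwork is flat.*

*Proof.* Fix a nonempty $\mathcal I\subseteq[n]$. Let $\nu_j$ be the least number of steps in which the chain $Q$ can pass from $j$ to $\mathcal I$. Extend a positive vector $z$ on $\mathcal I$ by setting $z^\epsilon_j=\epsilon^{\nu_j}$ for $j\notin\mathcal I$.

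The matrix $Q(z^\epsilon)$ extends smoothly to $\epsilon=0$. For a row $i\in\mathcal I$, the denominator is at least $\beta_{ii}z_i$. For a row $i\notin\mathcal I$, we cancel the factor $\epsilon^{\nu_i-1}$. Outside $\mathcal I$, the limit chain lowers $\nu$ at every step. On $\mathcal I$, it is the chain $Q^{\mathcal I}(z)$ of the induced subnetwork.

If $Q^{\mathcal I}$ has a unique stationary distribution, the linear system defining $\pi$ is therefore nonsingular at $\epsilon=0$. In that case, locally uniformly in $z$,

$$
p(z^\epsilon)=\big(p^{\mathcal I}(z),0\big)+O(\epsilon).\tag{7}
$$

(i) The upper bound follows from monotonicity. For the lower bound, take $\mathcal I=\{i\}$, $z_i=1$, and $\epsilon=e^{-t}$. By (7), $\frac{d}{dt}\Phi(-t\nu)=-p^\top\nu=O(e^{-t})$. Hence $\Phi(-t\nu)\ge-c$ for all $t\ge0$. Every $\xi$ satisfies $\xi-\xi_i1_n\ge-t\nu$ for large $t$, so $\Phi(\xi)\ge\xi_i-c$.

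(ii) Suppose that $\beta_{ji}>0=\beta_{ij}$, and take $\mathcal I=\{i,j\}$. The chain $Q^{\mathcal I}$ is absorbed at $i$, so $p^{\mathcal I}=e_i$. Fix $z_i=1$, and raise $z_j$ from $1$ to $e^{c+1}$. By (7), the increase of $\Phi$ tends to zero with $\epsilon$. By (i), the increase is at least one, a contradiction.

(iii) By (7), the integral of $\sum_{i\in\mathcal I}p_i^{\mathcal I}d\xi_i$ around a closed loop is a limit of integrals of $d\Phi$ around closed loops. It therefore vanishes. ∎

The next two proofs use a classical idea from the theory of integrable one-forms (see, e.g., [16]): an integrable linear form is either closed or depends on only two variables. We prove what we need directly.

**Lemma 4.** *A reciprocal network is flat if and only if it is aligned.*

*Proof.* Let $C=\widetilde NB$ be symmetric, and let $F=\widetilde G^{-1}C$. Detailed balance gives

$$
\pi_i=\frac{z_i(Cz)_i}{z^\top Cz},\qquad \sum_ip_i\,d\xi_i=\frac{(Fz)^\top dz}{z^\top Fz}.\tag{8}
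$$

The network is flat exactly when this one-form is closed.

In case (a), the form is $\frac12\,d\log(z^\top Cz)$. In case (b), $C=bb^\top$ with $b\gg0_n$, and the form is $d\log(b^\top\widetilde G^{-1}z)$.

In case (c), $C=U\hat CU^\top$, where each of the two columns of $U$ is positive on one class and zero on the other. Also, $\widetilde G^{-1}U=U\hat T$ with $\hat T$ diagonal. With $y=U^\top z$, the form is $(\hat T\hat Cy)^\top dy/(y^\top\hat T\hat Cy)$. This equals $d\log y_2+f(y_1/y_2)\,d\log(y_1/y_2)$ for some function $f$, so it is closed.

Conversely, if the form is closed, the Jacobian of $Fz/(z^\top Fz)$ is symmetric. That is, for all $z\gg0_n$,

$$
(z^\top Fz)(F-F^\top)=(Fz)(F^\top z)^\top-(F^\top z)(Fz)^\top .
$$

If $F=F^\top$, then $\gamma_i=\gamma_j$ on every edge, which gives (a).

Otherwise, $Fz$ and $F^\top z$ always span the same plane, the range of $F-F^\top$. This plane contains both $\mathrm{range}\,C$ and $\widetilde G^{-1}\mathrm{range}\,C$. Unless (b) holds, $\mathrm{range}\,C$ is thus a plane invariant under $\widetilde G$. It has a basis of two eigenvectors of $\widetilde G$, each supported within a level set of $\gamma$. Their supports cover $[n]$, because $C$ has no zero row. Since $\gamma$ is not constant, these supports are its two level sets, and (c) follows. ∎

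**Lemma 5.** *A flat network with all $\beta_{ii}>0$ is reciprocal.*

*Proof.* *Step 1: equal recovery rates.* Let $Q^*$ be the adjoint of $Q$ for $\langle\cdot,\cdot\rangle$, which is also stochastic. By Lemma 2, $Q^*(I-Q)^2=(I-Q^*)^2Q$. With $Z=Q-Q^*$, this identity reads $Z=Q^*ZQ$. Hence $Z=(Q^*)^kZQ^k$ for every $k$.

The positive diagonal gives $Q^k\to1_n\pi^\top$. Since $Z1_n=0_n$, we obtain $Z=0$. Thus $B$ is reciprocal, with $N_i=\pi_i/(z_i(Bz)_i)$.

*Step 2: three nodes with all $\beta_{ij}>0$.* Scaling the rows of $B$ leaves $Q$ unchanged, and scaling its columns translates $\xi$. Both operations preserve flatness and reciprocity, so we may take

$$
B=\begin{bmatrix}1&1&1\\1&a&b\\1&c&d\end{bmatrix}.
$$

Suppose that $B$ is not reciprocal, that is, $b\ne c$. Substitution into $\pi^\top Q=\pi^\top$ shows that $\pi_i$ is proportional to $z_i\mu_i(z)(Bz)_i$, where

$$
\mu_1=z_1+cz_2+bz_3,\quad \mu_2=z_1+cz_2+cz_3,\quad \mu_3=z_1+bz_2+bz_3 .
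$$

By flatness, the field $\ell_i(z)=\tau_i\mu_i(z)(Bz)_i$ is a scalar function times a gradient on the positive orthant. Therefore the polynomial $\ell^\top\mathrm{curl}\,\ell$ vanishes on all of $\mathbb R^3$. Its value at $e_1$ is

$$
\tau_1\big(\tau_3(b-1)-\tau_2(c-1)\big).
$$

Since $b\neq c$, this forces $c\ne1$. In a form invariant under scaling, $\beta_{11}\beta_{32}\ne\beta_{12}\beta_{31}$. Exchanging the labels 1 and 2 gives $\beta_{22}\beta_{31}\ne\beta_{21}\beta_{32}$, that is, $a\ne c$.

At $\zeta=(c,-1,0)^\top$ we have $\mu_1=\mu_2=(B\zeta)_3=0$, so $\ell(\zeta)=0_3$. Let $Y$ be the Jacobian of $\ell$ at $\zeta$. Its first two rows are

$$
\tau_1(c-1)\,(1,c,b)\qquad\text{and}\qquad\tau_2(c-a)\,(1,c,c),
$$

which are linearly independent. Homogeneity gives $Y\zeta=0_3$, so $\zeta$ spans the kernel of $Y$.

Let $k=\mathrm{curl}\,\ell(\zeta)$, so that $(Y-Y^\top)h=k\times h$ for all $h$. Differentiating $\ell^\top\mathrm{curl}\,\ell=0$ at $\zeta$ gives $Y^\top k=0_3$. Hence $Yk=0_3$, and $k$ is a multiple of $\zeta$. It follows that $Y^\top\zeta=Y\zeta-k\times\zeta=0_3$. This is a nontrivial relation between the first two rows of $Y$, a contradiction.

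*Step 3: the general case.* By Lemma 3(ii), the graph is undirected. Kolmogorov's criterion [17] states that $B$ is then reciprocal exactly when the product of the $\beta_{ij}$ around each cycle is the same in both directions. A chord splits a cycle into two shorter cycles, and the ratios of the two products multiply. So it suffices to check chordless cycles, which are flat by Lemma 3(iii).

Triangles are covered by Step 2. On a longer chordless cycle, any three consecutive nodes induce a path. This path is reciprocal and flat, hence aligned by Lemma 4. Its three rows have different supports, which excludes (b) and (c). So the three recovery rates agree. They are then constant around the cycle, and Step 1 applies. ∎

### C. Eradication Criterion

Call a vector $s^0\in(0,1)^n$ with $\mathcal R(s^0)=1$ *fragile* if there are smooth periodic schedules with $\mathcal R_t\equiv1$ and $\Lambda>0$ arbitrarily close to $s^0$ in the $C^2$ norm. We can now solve the first problem.

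**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

- (i) *the network is reliable;*
- (ii) *the network is reciprocal, assortative, and aligned;*
- (iii) *there is a constant $K$ such that, for every schedule with $\mathcal R_t\le1$ at all times, the solutions of (2) satisfy*

$$
\|x(t)\|_\infty\le K\,\|x(0)\|_\infty\exp\Big(-\gamma_{\min}\int_0^t(1-\mathcal R_{t'})\,dt'\Big).
$$

*If these conditions fail, every $s^0\in(0,1)^n$ with $\mathcal R(s^0)=1$ is fragile.*

*Proof.* Assume (ii). The matrix $C$ is positive semidefinite and has no zero row, so its diagonal is positive. By Lemma 4, the network is flat.

Take $x(0)\gg0_n$, so that $x(t)\gg0_n$, and let $X=\widetilde G^{-1}\widetilde S\widetilde N^{-1}$. Using (8) at $z=x(t)$,

$$
\frac d{dt}\Phi(\log x)=\sum_ip_i\frac{\dot x_i}{x_i}
=\frac1{\bar\tau}\Big(\frac{x^\top CXCx}{x^\top Cx}-1\Big)\le\frac{\mathcal R_t-1}{\bar\tau}.
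$$

The inequality holds because the symmetric matrix $C^{1/2}XC^{1/2}$ has spectral radius $\rho(XC)=\mathcal R_t$. Since $1/\bar\tau\ge\gamma_{\min}$, integration and Lemma 3(i) give (iii) with $K=e^c$. Continuity extends the bound to $x(0)\ge0_n$. Condition (iii) implies (i) directly.

Next, suppose that some $s^0=\sigma(z^0)\in(0,1)^n$ is not fragile. We show that (ii) holds. In Lemma 1, we must have $\Lambda_2\le0$ for every $u$ and every $z$ near $z^0$.

Applying (5) to both $(g,h)$ and $(h,g)$ shows that $E$ is symmetric near $z^0$. By Lemma 2, so is $J$. Since $p$ is real analytic in $\xi$, the matrix $J$ is symmetric everywhere, and the network is flat.

By (4), at $z^0$ we have

$$
\langle a,Qa\rangle\ge\langle Qa,Qa\rangle\qquad\text{for all }a\in\mathbb R^n.\tag{9}
$$

Taking $a=e_i$ gives $\pi_iQ_{ii}\ge\sum_j\pi_jQ_{ji}^2>0$, so $\beta_{ii}>0$. The network is therefore reciprocal by Lemma 5, and aligned by Lemma 4. By (8), the left side of (9) is a positive multiple of $(z^0\circ a)^\top C(z^0\circ a)$. Hence $C$ is positive semidefinite, and (ii) holds.

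Consequently, if (ii) fails, every such $s^0$ is fragile, including $s^0=1_n/\mathcal R_0$. Take a periodic schedule with $\mathcal R_t\equiv1$ and $\Lambda>0$, and multiply it by a constant $\theta<1$ close to one. Then $\mathcal R_t\equiv\theta$ and $\Lambda>0$, so (i) fails. ∎

Symmetry of $B$ is thus not enough, and neither is convexity of $\mathcal R$. In particular, a network of individuals, where $\beta_{ii}=0$, is never reliable. On a reliable network, the bound in (iii) is global and applies to (1) under any media signal.

**Corollary 1.** *The matrix $B$ has rank one if and only if the network is reliable and every schedule with $\inf_t\mathcal R_t>1$ makes all nonzero solutions of (2) unbounded.*

*Proof.* If $B=ab^\top$ with $a,b\gg0_n$, then $V=b^\top\widetilde G^{-1}x$ satisfies $\dot V=(\mathcal R_t-1)\,b^\top x$. This gives both properties.

Suppose that the network is reliable and $\mathrm{rank}\,B\ge2$. Choose $z$ with $\sigma(z)=1_n/\mathcal R_0$. By Theorem 1, $Q$ is self-adjoint and positive semidefinite, so it has an eigenvalue in $(0,1)$. For a corresponding eigenvector $a$, the limit in (4) is negative. We obtain a schedule in $(0,1)^n$ with $\mathcal R_t\equiv1$ and $\Lambda<0$. Multiplying it by $\theta>1$ close to one gives extinction with $\mathcal R_t\equiv\theta>1$. ∎

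### D. Media Signals That Sustain the Epidemic

The schedules above were chosen freely. We now generate them through opinions in the full nonlinear model.

**Theorem 2.** *Suppose that the network is not reliable. Let $m^0\gg0_n$ be a constant signal under which (1) has a healthy equilibrium $(o^0,s^0,0_n,0_n,v^0)$ with $v^0\gg0_n$ and $\mathcal R(s^0)=1$. Then smooth periodic signals of each of the following two kinds exist arbitrarily close to $m^0$ in the uniform norm:*

- (i) *system (1) has a periodic solution with $x(t)\gg0_n$, along which $\mathcal R_t$ is a constant less than one;*
- (ii) *system (1) has a periodic solution with $x=r=0_n$, along which $\mathcal R_t$ is a constant less than one, yet no solution with $x(0)\ne0_n$ satisfies $x(t)\to0_n$.*

*Proof.* The equilibrium equations give $o^0,s^0\in(0,1)^n$.

We first invert the model. Given smooth periodic $s,x,r$, set $v=1_n-s-x-r$ and

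$$
\eta=\frac{\widetilde Dv+\widetilde Wr-\widetilde SBx-\dot s}{s},\quad
o=\frac{\eta-H_{\min}v}{\Delta H\,v},\quad
m=\frac{\dot o-A(x-o)+2L[A]o}{1_n-o}.\tag{10}
$$

Then $H(o)v=\eta$, and the equations for $o$ and $s$ in (1) hold. If those for $x$ and $r$ also hold, so does the one for $v$, because the four right sides sum to zero. When $s$ is $C^2$-close to $s^0$ and $x,r$ are $C^1$-small, $(o,v,m)$ is uniformly close to $(o^0,v^0,m^0)$. It is then admissible.

By Theorem 1, there is a periodic $s^*$, arbitrarily $C^2$-close to $s^0$, with $\mathcal R_t\equiv1$ and $\Lambda[s^*]>0$. Let $\theta_0=\min_{i,t}s_i^0/s_i^*(t)$. By monotonicity, $\Lambda[\theta_0s^*]\le0$, so $\theta_0<1$. By continuity, there are $\theta_0\le\theta_1<\theta_2<1$ with

$$
\Lambda[\theta_1s^*]=0,\qquad\Lambda[\theta_2s^*]>0 .
$$

Both $\theta_1$ and $\theta_2$ tend to one as $s^*\to s^0$.

(i) Take $s=\theta_1s^*$. Then (2) has a positive periodic solution $x$, which we scale to be as small as desired. With $\eta$ from (10), the remaining equation is

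$$
\dot r_i=\gamma_ix_i-(\omega_i+\eta_i)r_i,
$$

where $\eta_i$ depends only on $t$ and $r_i$. On the small interval $0\le r_i\le\gamma_i\max_tx_i/\omega_i$, we have $\eta_i>0$, so this interval is forward invariant. The period map has a fixed point in it. The resulting periodic $r$ is nonnegative and $C^1$-small, and (10) gives the required signal. Along this solution, $\mathcal R_t\equiv\theta_1$.

(ii) Apply (10) to $\hat s=\theta_2s^*$ with $x=r=0_n$. This gives a signal $m$ and a healthy periodic solution $(\hat o,\hat s,0_n,0_n,\hat v)$ with $\mathcal R_t\equiv\theta_2$.

Suppose that, under this signal, some solution with $x(0)\ne0_n$ has $x\to0_n$. Then $r\to0_n$. The difference $o-\hat o$ solves a linear system with input $Ax$, whose matrix is Metzler with row sums at most $-\min_i(A1_n)_i<0$. Hence $o-\hat o\to0_n$.

Let $\mu(t)=\max_iv_i/\hat v_i$. Whenever $\mu\ge1$, an index attaining the maximum satisfies

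$$
\frac d{dt}\log\frac{v_i}{\hat v_i}\le\frac{(1-\mu\hat v_i)(H(o)\hat v)_i-(1-\hat v_i)(H(\hat o)\hat v)_i}{\hat v_i}.
$$

The right side is $-(\mu-1)(H(\hat o)\hat v)_i$ plus a term that tends to zero. Since $H(\hat o)\hat v$ is bounded away from zero, $\limsup_t\mu\le1$.

It follows that $s(t)\ge(1-\epsilon)\hat s(t)$ eventually, for every $\epsilon>0$. For small $\epsilon$, we have $\Lambda[(1-\epsilon)\hat s]>0$. Since $x(t)$ is never $0_n$, comparison makes it unbounded, a contradiction. ∎

The endemic solution in (i) has small amplitude, and we make no claim about its stability. Part (ii) concerns every outbreak, but asserts $\mathcal R_t<1$ only along the healthy solution.

### E. Safety Margins

A $C^1$ schedule $s\gg0_n$ has *speed at most $\kappa$* if $|\dot s_i|\le\kappa s_i$ for all $i$ and $t$. On reciprocal networks, limited speed restores a guarantee.

**Theorem 3.** *Let $B$ be reciprocal. Consider a schedule of speed at most $\kappa$ with $\mathcal R_t\le\theta\le1$ at all times, and let $\lambda=\limsup_tt^{-1}\log\|x(t)\|$ for a solution of (2). Then*

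$$
\lambda\le-\gamma_{\min}(1-\theta)+\frac\kappa2 .\tag{11}
$$

*If all recovery rates equal $\gamma$, then also*

$$
\lambda\le-\gamma(1-\theta)+\frac4{27}\,\frac{\kappa^2}{\theta\gamma}.\tag{12}
$$

*Proof.* Set $\Sigma=\widetilde S\widetilde N^{-1}$, $y=\Sigma^{-1/2}x$, $Y=\Sigma^{1/2}C\Sigma^{1/2}$, and $\Psi=\mathrm{diag}(\dot s/s)$. Since $s\le1_n$, the norm $\|x\|$ is at most a constant times $\|y\|$. This standard symmetrization gives

$$
\dot y=(Y-\widetilde G-\tfrac12\Psi)y.\tag{13}
$$

The symmetric matrix $\widetilde G^{-1/2}Y\widetilde G^{-1/2}$ has spectral radius $\mathcal R_t$. Thus $y^\top Yy\le\theta\,y^\top\widetilde Gy$, and differentiating $\|y\|_2^2$ proves (11).

For (12), multiply $x$ by $e^{\gamma t}$ and measure time in units of $1/(\theta\gamma)$. After rescaling $C$, the system is $\dot x=\Sigma Cx$. The spectrum of $Y$ lies in $[-1,1]$, and the speed is at most $k=\kappa/(\theta\gamma)$. Let $\varphi(q)=1+q/4+q^2\ge63/64$, and define

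$$
V=y^\top\varphi(Y)y=x^\top\Sigma^{-1}x+\tfrac14x^\top Cx+x^\top C\Sigma Cx .
$$

Differentiating the last expression and applying Young's inequality,

$$
\begin{aligned}
\dot V&=2y^\top\varphi(Y)Yy-\big((I-Y)y\big)^\top\Psi\big((I+Y)y\big)\\
&\le2y^\top\varphi(Y)Yy+\tfrac32\|(I-Y)y\|_2^2+\tfrac{k^2}6\|(I+Y)y\|_2^2 .
\end{aligned}
$$

For every $q\le1$,

$$
\begin{aligned}
2\varphi(q)(1-q)-\tfrac32(1-q)^2&=\tfrac12(1-q)(1+2q)^2\ge0,\\
\tfrac8{27}\varphi(q)-\tfrac16(1+q)^2&=\tfrac7{54}(1-q)^2\ge0 .
\end{aligned}
$$

Applying these to the eigenvalues of $Y$ gives $\dot V\le2(1+\frac4{27}k^2)V$. Returning to the original variables proves (12). ∎

**Proposition 1.** *Neither the constant $1/2$ in (11) nor the constant $4/27$ in (12) can be reduced over the respective class of networks.*

*Proof.* We take $\theta=1$ in both cases.

For (11), consider the path $1-2-3-4$ with recovery rates $(g,1,1,g)$, where $g\ge1$. Let $s_i=s_*\exp((-1)^if(t))$, where $f$ is a triangular wave with slopes $\pm\kappa$ and $s_*$ is small enough that $s\le1_n$. Then $Y$ is constant. Choose the symmetric matrix $B$ so that $Y_{12}=Y_{34}=(1-\epsilon)\sqrt g$ and $Y_{23}=\epsilon$. This gives $\mathcal R_t\le1$.

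System (13) alternates between two irreducible Metzler matrices. As the period grows, its growth rate tends to the mean of their largest eigenvalues. Each has a principal submatrix equal, up to ordering, to

$$
\begin{bmatrix}-1+\kappa/2&(1-\epsilon)\sqrt g\\(1-\epsilon)\sqrt g&-g-\kappa/2\end{bmatrix}.
$$

The largest eigenvalue of this submatrix tends to $(1-\epsilon)^2-1+\kappa/2$ as $g\to\infty$. Rounding the corners of $f$ changes the growth rate arbitrarily little. Hence $\lambda$ can approach $\kappa/2$.

For (12), take $B=\begin{bmatrix}1&3\\3&1\end{bmatrix}$, $\gamma=1$, and $z=1_2$. The vector $\chi=(1,-1)^\top$ satisfies $Q\chi=-\frac12\chi$. Apply Lemma 1 with $u=f(\Omega t)\chi$, where $f$ is smooth and periodic. Then

$$
w=\big(-\tfrac23\Omega f'+\tfrac49\Omega^2f''\big)\chi+O(\Omega^3),\qquad \Lambda_2=\tfrac13\Omega^2\,\mathrm{av}\,(f')^2+O(\Omega^3).
$$

The speed is $\kappa=\frac32\epsilon\Omega\max|f'|+O(\epsilon^2)$. Letting $\epsilon\to0$ and then $\Omega\to0$,

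$$
\frac\Lambda{\kappa^2}\to\frac4{27}\,\frac{\mathrm{av}\,(f')^2}{\max\,(f')^2}.
$$

The last ratio approaches one for smoothed triangular waves. ∎

Without reciprocity, neither a small $\mathcal R_t$ nor a small speed helps uniformly in the network size.

**Theorem 4.** *For every $\beta>1$ and $\epsilon>0$, there is a directed ring with unit recovery rates and $\mathcal R_0=\beta$, and a smooth periodic schedule of speed at most $\epsilon$, such that*

$$
\mathcal R_t\le\epsilon\ \text{ for all }t,\qquad\Lambda\ge\mathcal R_0-1-\epsilon .
$$

*This schedule belongs to a healthy periodic solution of (1), for suitable parameters and a periodic media signal, with all three layers on the ring.*

*Proof.* Consider $\dot x_i=\beta s_ix_{i-1}-x_i$, with indices modulo $n$. Fix $c\in(0,\beta)$ with $c>\beta-\epsilon$. Choose a smooth $1$-periodic function $\psi$ with values in $(0,1)$, such that $\psi=c/\beta$ on $[-\frac14,\frac14]$ and $\beta\exp\int_0^1\log\psi<\epsilon$. Set

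$$
s_i(t)=\psi\Big(\frac{i-ct}n\Big),
$$

which has period $P=n/c$ and speed $O(1/n)$. As $n\to\infty$, the number $\mathcal R_t=\beta(\prod_is_i)^{1/n}$ converges uniformly to $\beta\exp\int_0^1\log\psi$.

In the Peano–Baker series for the period map, keep only the term that travels once around the ring from node $n$. The corresponding diagonal entry is at least

$$
e^{-P}\int_{0<t_1<\dots<t_n<P}\ \prod_{i=1}^n\beta s_i(t_i)\,dt\ \ge\ e^{-P}\,\frac{n^n}{n!}\,q_n .
$$

Here $q_n$ is the probability that the order statistics of $n$ independent uniform points of $[0,1]$ satisfy $|U_{(i)}-i/n|\le\frac14$ for all $i$. By the Glivenko–Cantelli theorem, $q_n\to1$. Stirling's formula now gives $\liminf_n\Lambda\ge c-1$, which proves the first assertion.

For the second, let $A$ be the adjacency matrix of the ring. Take $H_{\min}=\frac12A$, $\Delta H=A/\min\psi$, and $\delta_i=\omega_i=1$. With $x=r=0_n$, formula (10) gives

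$$
o_i=\Big(\frac1{s_i}-\frac12\Big)\min\psi+O(1/n),\qquad m_i=\frac{o_i}{1-o_i}+O(1/n).
$$

For large $n$, the opinions stay in a compact subset of $(0,1)$, and $m\gg0_n$. ∎

In this construction, a poorly vaccinated region travels with the infection. The growth rate is nearly $\mathcal R_0-1$, its value with no vaccination at all.

## IV. Examples

This section illustrates the results with calculations that can be checked by hand.

*A network of individuals.* The four-node matrix simulated in [2] is symmetric with zero diagonal, so it is unreliable for all recovery rates with $\mathcal R_0>1$. The effect can be large even for two nodes. Take $\beta_{12}=\beta_{21}=2$, zero diagonal, and $\gamma=1$. Alternate rapidly between $s=(1,\frac1{16})$ and $s=(\frac1{16},1)$, with brief transitions along $s_1s_2=\frac1{16}$. Then $\mathcal R_t\equiv\frac12$. By averaging, the growth rate approaches $2\cdot\frac{17}{32}-1=\frac1{16}$.

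*A network of communities.* Let

$$
B=\begin{bmatrix}3&1&0\\1&2&1\\0&1&3\end{bmatrix},
$$

which has eigenvalues $4,3,1$. With equal recovery rates, the network is reliable. With $\gamma=(2,1,1)$, it is not aligned, although $\mathcal R$ remains convex.

In the latter case, take $z=1_3$, $g=(1,0,-1)^\top$, and $h=(1,-2,1)^\top$. Then $\sigma(z)=(\frac12,\frac14,\frac14)$, $\bar\tau=\frac56$, $E(g,h)=\frac1{64}$, and $E(h,g)=\frac3{64}$. By (5), $\Lambda_2=\frac3{160}\Omega+O(\Omega^2)$. The same slow cycle with $\mathcal R_t\equiv1$ thus produces growth in one direction and decay in the other. Theorem 2 applies at this point with $A=H_{\min}=\Delta H=1_31_3^\top$, $\delta=(3,1,1)$, $m^0=3\cdot1_3$, and $o^0=\frac121_3$.

*Size of the margins.* Suppose that $\gamma_{\min}=0.2$ per day and $\kappa=0.01$ per day. On every reciprocal network, $\sup_t\mathcal R_t<0.975$ guarantees eradication by (11). With equal recovery rates, $\mathcal R_t\le0.9996$ suffices by (12). By Theorem 4, no positive level suffices for all directed networks.

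## V. Conclusion

We have characterized the strongly connected networks on which $\sup_t\mathcal R_t<1$ guarantees eradication under every susceptibility schedule. When $\mathcal R_0>1$, they are exactly the reciprocal, assortative, and aligned networks. On all others, a positive campaign tuned to the herd immunity threshold can be defeated by an arbitrarily small periodic change in the media signal while $\mathcal R_t$ stays below one. For schedules of bounded speed, reciprocity gives a margin independent of network size, and directed rings show that no such margin exists in general.

The results concern deterministic models with one infectious stage. Extending the classification to latent periods, and finding the exact safe level of $\mathcal R_t$ for a given unreliable network, are left for future work.
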